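\documentclass[runningheads,a4paper]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,times}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\av}{{\sc av}}
\newcommand{\mbf}{{\sc mbf}}
\newcommand{\x}{{\bf x}}
\newcommand{\z}{{\bf z}}
\newcommand{\B}{{\mathbb B}}
\newcommand{\F}{{\cal F}}
\newcommand{\Cone}{{\cal C}}

\begin{document}
\mainmatter

\title{A Short Proof that Two Auxiliary Variables Suffice for Graph-Representable Fourth Order Submodular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Two Auxiliary Variables Suffice}
\institute{}
\maketitle

\begin{abstract}
A higher order cost can be minimized by max-flow once it is written as the minimum of a quadratic submodular function over some auxiliary variables. Ramalingam, Russell, Ladick\'y and Torr proved that if a function of four Boolean variables can be written in this way at all, then two auxiliary variables are enough. Moreover, the first follows a fixed monotonic Boolean function and the second follows one of $19$ others. Their proof starts from a computer-assisted description of a cone with $31$ extreme rays, and then analyzes sums of these rays in four tables. We give a short, self-contained proof of the full statement. A monotonic map on five bits gives one inequality, up to symmetry, on the coefficients of the function. From this inequality and submodularity we write down the quadratic function directly. Extreme rays are never enumerated, and a closed formula replaces the $19$ linear programs of the original transformation.

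\medskip\noindent{\bf Keywords:} submodular functions, quadratization, auxiliary variables, monotonic Boolean functions, graph cuts
\end{abstract}

\section{Introduction}

Labeling problems in computer vision and machine learning often ask for the minimum of a sum of submodular terms, each depending on a few Boolean variables. There are two ways to approach such a sum.

\paragraph{General solvers:} Any submodular function can be minimized in polynomial time~\cite{gls}, but algorithms of this generality are slow on problems with one variable per pixel.

\paragraph{Specialized solvers:} A quadratic submodular function is minimized by one max-flow computation~\cite{hammer}. One therefore tries to make each term quadratic by adding \emph{auxiliary variables} (\av s). Each \av\ is an extra node of the graph, so their number matters. This paper is about terms in four variables.

\paragraph{Notations:} We write $\B=\{0,1\}$, $S_4=\{1,2,3,4\}$ and $t^+=\max\{t,0\}$. The number of ones in a Boolean vector $\x$ is $|\x|$, and $\wedge,\vee,\le$ act coordinatewise. A labeling $\x\in\B^4$ is identified with the set of its ones, so that $134$ stands for $(1,0,1,1)$. A \emph{pair} is a two-element subset of $S_4$. In a formula, $i,j,k,l$ are the four elements of $S_4$ in any order.

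\begin{definition}
A function $f:\B^n\to\mathbb R$ is submodular if $f(\x\wedge{\bf y})+f(\x\vee{\bf y})\le f(\x)+f({\bf y})$ for all $\x,{\bf y}$. The class $\F^2$ consists of the submodular polynomials of degree at most two. These are the multilinear polynomials of degree at most two with no positive bilinear coefficient~\cite{bh}.
\end{definition}

\begin{definition}
The class $\F^4_2$ consists of the submodular functions $f:\B^4\to\mathbb R$ for which there are $m\ge0$ and $h\in\F^2$ with
\begin{equation}
f(\x)=\min_{\z\in\B^m}h(\x,\z),\qquad\forall\x.
\label{eq.rep}
\end{equation}
\end{definition}

Billionnet and Minoux~\cite{bm} showed that every cubic submodular function has such a representation. Promislow and Young~\cite{py} described the extreme rays of the cone of submodular functions in four variables. \v Zivn\'y, Cohen and Jeavons~\cite{zcj} proved that some of these rays lie outside $\F^4_2$, and that the other $31$ generate $\F^4_2$ up to affine terms. Representing the generators one at a time costs about $30$ \av s. Ramalingam, Russell, Ladick\'y and Torr~\cite{rrlt} reduced this to two.

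\subsection{Problem statement and main contributions}

\paragraph{Two \av s with prescribed states:} The main result of~\cite{rrlt}, Theorem~2 there, says more than that $m=2$ suffices in~\eqref{eq.rep}. The first \av\ can be taken to equal $1$ exactly when $|\x|\ge3$. The second can be taken to equal $1$ exactly when $|\x|\ge2$, except possibly at one pair or at two intersecting pairs. We prove this statement as Theorem~\ref{th.main}.

\paragraph{A direct construction:} Once the cubic and quartic terms of $f$ are fixed, submodularity only bounds each bilinear coefficient from above. When the quartic coefficient is non-negative, one formula gives a function $g$ that has the same cubic and quartic terms, needs only two \av s, and attains all six bounds. Then $f-g\in\F^2$ and we are done. A negative quartic coefficient is removed by raising the two values $f(\emptyset)$ and $f(S_4)$. Only this last step needs more than submodularity.

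\subsection{Relation to current approaches}

\paragraph{What is avoided:} The only earlier proof we know is that of~\cite{rrlt}. It takes the $31$ generators as given, and the proof in~\cite{zcj} that they generate $\F^4_2$ is computer-assisted. It then rewrites an arbitrary combination of generators, using $27$ tabulated sums of two to five terms, until the \av s can be merged. We need neither the generation theorem nor the rewriting.

\paragraph{What is borrowed:} The inequality in Lemma~\ref{lem.sep} is the condition {\sf Sep} of~\cite{zcj}, and deriving it from a map $\B^5\to\B^5$ (a multimorphism) is their idea. Their map is given by a table and verified exhaustively; we give a two-line formula that can be verified by inspection. The representations in Table~\ref{tb.blocks} appear in Table~1 of~\cite{rrlt}, which adapts them from~\cite{zj}, and Lemma~\ref{lem.sum} is the merging principle of~\cite{rrlt}. All of these are proved below. The new part is the decomposition in the proof of Theorem~\ref{th.main}. For cubic functions it reduces to the classical one of~\cite{bm}.

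\section{Preliminaries}

Put $X=x_1x_2x_3x_4$, and let $X_l=x_ix_jx_k$ be the cubic monomial that omits $x_l$. Every $f:\B^4\to\mathbb R$ has a unique expression
\begin{equation}
f(\x)=d\,X-\sum_l e_lX_l-\sum_{i<j}u_{ij}x_ix_j+(\text{affine terms}),
\label{eq.poly}
\end{equation}
and we set $u_{ji}=u_{ij}$.

\begin{definition}
The second derivative $\Delta_{ij}f$ is $f|_{11}-f|_{10}-f|_{01}+f|_{00}$, where the subscript gives the values substituted for $(x_i,x_j)$.
\end{definition}

From~\eqref{eq.poly} we get $-\Delta_{ij}f=u_{ij}+e_lx_k+e_kx_l-d\,x_kx_l$. If $f$ is submodular, this is non-negative at all four values of $(x_k,x_l)$. That is,
\begin{equation}
u_{ij}\ \ge\ \max\{0,\ -e_k,\ -e_l,\ d-e_k-e_l\}.
\label{eq.sub}
\end{equation}

\section{Constraining functions in $\F^4_2$ using Monotonic Boolean Functions}

\begin{definition}
A map $\Phi:\B^n\to\B^{n'}$ is monotonic if ${\bf r}\le{\bf r}'$ implies $\Phi({\bf r})\le\Phi({\bf r}')$. For $n'=1$ it is called a monotonic Boolean function (\mbf).
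\end{definition}

\begin{lemma}
\label{lem.sep}
The coefficients of every $f\in\F^4_2$ satisfy
\begin{equation}
u_{ij}+u_{kl}+e_k+e_l\ \ge\ 0 .
\label{eq.sep}
\end{equation}
\end{lemma}

\begin{proof}
By symmetry we may take $(i,j,k,l)=(1,2,3,4)$. Define $\Phi:\B^5\to\B^5$ by
\[
\setlength{\arraycolsep}{4pt}
\begin{array}{lcccccl}
\Phi(0,a,b,a',b')=\big( & aa'bb', & 0,    & aa'\vee bb',           & a\vee a', & b\vee b'              & \big),\\[3pt]
\Phi(1,a,b,a',b')=\big( & ab,     & a'b', & (a\vee b)(a'\vee b'),  & 1,        & a\vee b\vee a'\vee b' & \big).
\end{array}
\]
Each entry is an \mbf\ of $a,b,a',b'$, and each entry of the first line is at most the one below it. So $\Phi$ is monotonic.

Next we use the identity $st+(s\vee t)=s+t$ for bits. In the first line, entries 1 and 3 add up to $aa'+bb'$. In the second line, entries 3 and 5 add up to $(a\vee b)+(a'\vee b')$. Two more uses of the identity in each line show that $\Phi$ preserves the number of ones. Together with monotonicity, this gives
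\begin{equation}
|\Phi({\bf r})|=|{\bf r}|,\qquad
|\Phi({\bf r})\wedge\Phi({\bf r}')|\ \ge\ |\Phi({\bf r}\wedge{\bf r}')|=|{\bf r}\wedge{\bf r}'|.
\label{eq.phi}
\end{equation}

Let $h$ be as in~\eqref{eq.rep}. Calling its variables $w_\mu$, whether original or auxiliary, we have $h=c+\sum c_\mu w_\mu-\sum c_{\mu\nu}w_\mu w_\nu$ with $c_{\mu\nu}\ge0$. Extend each of the labelings $12,13,14,23,24$ by a minimizing $\z$, and write the results as the five rows of a matrix. If ${\bf r}_\mu\in\B^5$ is the column of $w_\mu$, the sum of $h$ over the rows is
\[
5c+\sum c_\mu|{\bf r}_\mu|-\sum c_{\mu\nu}|{\bf r}_\mu\wedge{\bf r}_\nu| .
\]
By~\eqref{eq.phi}, applying $\Phi$ to every column does not increase this sum. The columns of $x_1,\dots,x_4$ change as follows:
\[
11100\mapsto10011,\qquad 10011\mapsto01011,\qquad 01010\mapsto00110,\qquad 00101\mapsto00101 .
\]
The new rows therefore extend the labelings $1,2,34,123,124$. Since $f(\x)\le h(\x,\z)$ for all $\z$,
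\[
f(1)+f(2)+f(34)+f(123)+f(124)\ \le\ f(12)+f(13)+f(14)+f(23)+f(24).
\]
By~\eqref{eq.poly}, the right side minus the left side is $u_{12}+u_{34}+e_3+e_4$. \qed
\end{proof}

\section{Transforming functions in $\F^4_2$ to $\F^2$}

The prescribed state of an \av\ is an \mbf\ of $\x$. Following~\cite{rrlt}, we call it a \emph{partition}, since it splits the $16$ labelings into two classes.

\begin{definition}
For a set $N$ of pairs, define the \mbf s $m_f$ and $m_N$ by
\[
m_f(\x)=1\iff|\x|\ge3,\qquad\qquad m_N(\x)=1\iff|\x|\ge2\ \text{ and }\ \x\notin N .
\]
The {\bf forward partition} is $m_f$ and the {\bf backward partition} is $m_\emptyset$. The $18$ {\bf intermediate partitions} are the $m_N$ for which $N$ consists of one pair ($6$ choices) or of two intersecting pairs ($12$ choices).
\end{definition}

\begin{definition}
The class $\Cone(N)$ consists of the functions $f:\B^4\to\mathbb R$ for which some $h\in\F^2$ satisfies
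\begin{equation}
f(\x)=\min_{z_f,z_s\in\B}h(\x,z_f,z_s)=h\big(\x,m_f(\x),m_N(\x)\big),\qquad\forall\x.
\label{eq.cone}
\end{equation}
\end{definition}

As in the tables and linear programs of~\cite{rrlt}, the prescribed state must be a minimizer, but it may tie with other states.

\begin{lemma}
\label{lem.sum}
The class $\Cone(N)$ contains every $f(\x)\in\F^2$ and is closed under non-negative linear combinations.
\end{lemma}

\begin{proof}
For $f\in\F^2$ take $h=f$. For a combination, take the same combination of the functions $h$. The state $(m_f(\x),m_N(\x))$ minimizes every summand, so it minimizes the sum. \qed
\end{proof}

\begin{table}[!htbp]
\centering\small
\renewcommand{\arraystretch}{1.3}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{|l|l|l|}
\hline
$f(\x)$ & $h(\x,z_f,z_s)$ & Condition on $N$\\
\hline\hline
$P=-X$ & $(3-|\x|)z_f$ & none\\
$P_l=-X_l$ & $(2-x_i-x_j-x_k)z_f$ & none\\
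$K=2X-X_1-X_2-X_3-X_4$ & $(2-|\x|)z_f$ & none\\
$U=X-X_2-X_3-X_4$ & $(3-|\x|-x_1)z_f$ & none\\
\hline
$Q=1-|\x|-\prod_i(1-x_i)$ & $(1-|\x|)z_s$ & $N=\emptyset$\\
$Q_l=X_l-x_ix_j-x_ix_k-x_jx_k$ & $(1-x_i-x_j-x_k)z_s$ & each pair in $N$ contains $l$\\
$V=X-X_4-(x_1+x_2+x_3)x_4$ & $(2-|\x|-x_4)z_s$ & no pair in $N$ contains $4$\\
\hline
$W_{ij}=X-X_i-X_j-x_ix_j$ & $(2-x_k-x_l)z_f+(1-x_i-x_j)z_s-z_fz_s$ & $kl\in N$ and $ij\notin N$\\
\hline
\end{tabular}
\smallskip
\caption{\it The functions used in the construction. From top to bottom, they belong to the groups ${\cal G}_3,{\cal G}_2,{\cal G}_8,{\cal G}_7,{\cal G}_4,{\cal G}_6,{\cal G}_5,{\cal G}_9$ of~\cite{rrlt}.}
\label{tb.blocks}
\end{table}

\begin{lemma}
\label{lem.blocks}
Each function in Table~\ref{tb.blocks} lies in $\Cone(N)$, with the $h$ shown, whenever $N$ meets the stated condition.
\end{lemma}

\begin{proof}
Every $h$ in the table lies in $\F^2$. In the first seven rows, $h$ is an affine function $L(\x)$ times one \av, and evaluation shows that its minimum $\min\{0,L\}$ is the listed polynomial. In the first four rows, $L\ge0$ for $|\x|\le2$ and $L\le0$ for $|\x|\ge3$, so $m_f$ is a minimizer. In the next three rows, $L\ge0$ for $|\x|\le1$ and $L\le0$ for $|\x|\ge2$, and the condition says that $L$ vanishes on $N$. So $m_N$ is a minimizer.

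In the last row, the states $(z_f,z_s)=(0,0),(0,1),(1,1),(1,0)$ cost
\[
0,\qquad 1-x_i-x_j,\qquad 2-|\x|,\qquad 2-x_k-x_l .
\]
For $|\x|\ge3$ the least cost is $2-|\x|=W_{ij}(\x)$, attained at $(1,1)$. For $|\x|\le2$ it is $-x_ix_j=W_{ij}(\x)$. This is attained at $(0,0)$ unless $\x=ij$, and at $(0,1)$ for every pair other than $kl$. \qed
\end{proof}

\begin{theorem}
\label{th.main}
For every $f\in\F^4_2$ there is a function $h(\x,z_f,z_s)\in\F^2$ satisfying~\eqref{eq.cone}, where $m_N$ is the backward partition or one of the $18$ intermediate partitions. In the backward case $h$ has no term $z_fz_s$.
\end{theorem}

\begin{proof}
There are two cases, according to the sign of $d$. The first uses only~\eqref{eq.sub}, and the second uses only~\eqref{eq.sub} and~\eqref{eq.sep}.

\paragraph{Non-negative quartic coefficient:}
Let $d\ge0$. The statement is invariant under renumbering the variables, so assume $e_1\le e_2\le e_3\le e_4$. Put
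\[
\kappa=\min\big\{d/2,\ \max\{0,\,e_1,\,d-e_4\}\big\}\ \ge0,\qquad \tau=d-2\kappa\ \ge0 .
\]
Let $t_l$ be the point of $[0,\tau]$ nearest to $e_l-\kappa$, so that
\begin{equation}
e_l=\kappa+t_l+p_l-q_l,\qquad\text{where}\quad p_l=(e_l-\kappa-\tau)^+,\quad q_l=(\kappa-e_l)^+ .
\label{eq.split}
\end{equation}
Note that $p_l>0$ implies $t_l=\tau$ and $q_l=0$, and that $q_l>0$ implies $t_l=0$. The choice of $\kappa$ has two consequences.
\begin{enumerate}
\item[(a)] $t_1=0$ and $t_4=\tau$. This is clear if $\tau=0$. Otherwise $\kappa<d/2$, so $\kappa\ge e_1$ and $\kappa\ge d-e_4$.
\item[(b)] If $q_k>0$ and $p_l>0$, then $\kappa=0$. Indeed $\kappa$ then exceeds both $e_1$ and $d-e_4$, while $\kappa\le\max\{0,e_1,d-e_4\}$.
\end{enumerate}
Set $\gamma=(t_2+t_3-\tau)^+$ and $\delta=(\tau-t_2-t_3)^+$, and define
\begin{equation}
g=\gamma U+\delta V+(t_2-\gamma)W_{24}+(t_3-\gamma)W_{34}+\kappa K+\sum_l\,(p_lP_l+q_lQ_l).
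\label{eq.g}
\end{equation}
All the weights are non-negative, because $t_2,t_3\in[0,\tau]$.

We first show that $f-g\in\F^2$. Since $\delta-\gamma=\tau-t_2-t_3$, the first four terms of~\eqref{eq.g} add up to
\[
\tau X-t_2X_2-t_3X_3-\tau X_4-\big(\delta x_1+(\tau-t_3)x_2+(\tau-t_2)x_3\big)x_4 .
\]
By (a), this equals $\tau X-\sum_l t_lX_l-\sum_{i<j}(\tau-t_k-t_l)^+x_ix_j$. Adding the other terms and using~\eqref{eq.split}, we obtain
\[
g=d\,X-\sum_le_lX_l-\sum_{i<j}v_{ij}x_ix_j,\qquad v_{ij}=q_k+q_l+(\tau-t_k-t_l)^+ .
\]
Each $v_{ij}$ is one of the four numbers on the right of~\eqref{eq.sub}:
\begin{itemize}
\item If $t_k+t_l>\tau$, then $t_k,t_l>0$, so $q_k=q_l=0$ and $v_{ij}=0$.
\item If $p_l>0$, then $v_{ij}=q_k$, which by (b) is $0$ or $-e_k$. The case $p_k>0$ is symmetric.
\item Otherwise $v_{ij}=\tau-(t_k-q_k)-(t_l-q_l)=d-e_k-e_l$ by~\eqref{eq.split}.
\end{itemize}
Hence $u_{ij}\ge v_{ij}$ for all pairs, and $f-g\in\F^2$.

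It remains to choose $N\subseteq\{12,13\}$. Include $13$ exactly when $W_{24}$ has positive weight in~\eqref{eq.g}, and $12$ exactly when $W_{34}$ has. The conditions of Table~\ref{tb.blocks} then hold for $V$ and for each $W_{ij}$ of positive weight. Suppose that $Q_l$ has positive weight, so that $t_l=0$. If $13\in N$, then $t_4\ge t_2>0$, so $l\in\{1,3\}$. Likewise, if $12\in N$ then $l\in\{1,2\}$. Thus the condition for $Q_l$ holds too.

Lemmas~\ref{lem.sum} and~\ref{lem.blocks} now give $f=(f-g)+g\in\Cone(N)$. The term $z_fz_s$ comes only from $W_{24}$ and $W_{34}$, so it is absent if $N=\emptyset$. Note also that $d=0$ forces $\tau=0$, and hence $N=\emptyset$.

\paragraph{Negative quartic coefficient:}
Let $d<0$, and let $\alpha$ be the least of the seven numbers $-d,u_{12},\dots,u_{34}$. Then $\alpha\ge0$ and $\beta=-d-\alpha\ge0$. The function
\begin{equation}
f'=f-\alpha Q-\beta P
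\label{eq.neg}
\end{equation}
has quartic coefficient $d+\alpha+\beta=0$, and $\Delta_{ij}f'=\Delta_{ij}f+\alpha(1-x_k)(1-x_l)+\beta x_kx_l$. So the four values of $-\Delta_{ij}f'$ are
\[
u_{ij}-\alpha,\qquad u_{ij}+e_k,\qquad u_{ij}+e_l,\qquad u_{ij}+e_k+e_l+\alpha .
\]
The first three are non-negative by the choice of $\alpha$ and~\eqref{eq.sub}. The last is non-negative by~\eqref{eq.sub} if $\alpha=-d$, and by~\eqref{eq.sep} if $\alpha=u_{kl}$. Otherwise $\alpha=u_J$ for a pair $J$ that misses $k$ or $l$, say $k$. Then~\eqref{eq.sub} gives $u_J+e_k\ge0$ and $u_{ij}+e_l\ge0$, and we add these.

Thus $f'$ satisfies~\eqref{eq.sub}, and the first case gives $f'\in\Cone(\emptyset)$. By Lemmas~\ref{lem.sum} and~\ref{lem.blocks}, $f=f'+\alpha Q+\beta P\in\Cone(\emptyset)$, again with no term $z_fz_s$. \qed
\end{proof}

\section{Closed form solution}

In~\cite{rrlt} the function $h$ is found by solving a linear program for each of the $19$ candidate partitions. The proof above gives both $h$ and the partition directly. For $d\ge0$, replace each function in~\eqref{eq.g} by its $h$ from Table~\ref{tb.blocks} and add the quadratic $f-g$. For $d<0$, do this for the function $f'$ of~\eqref{eq.neg} and add $\alpha(1-|\x|)z_s+\beta(3-|\x|)z_f$.

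As an example, take
\[
f=5X+X_1-2X_2-2X_3-4X_4-x_1x_4-2x_2x_3-4x_2x_4-4x_3x_4 .
\]
Here $d=5$ and $(e_l)=(-1,2,2,4)$. We find $\kappa=1$, $\tau=3$, $(t_l)=(0,1,1,3)$ and $q_1=2$, so that $f=g=V+W_{24}+W_{34}+K+2Q_1$. Hence $N=\{12,13\}$ and
\[
h=(6-3x_1-2x_2-2x_3-x_4)z_f+(6-x_1-4x_2-4x_3-6x_4)z_s-2z_fz_s .
\]

\section{Discussion and open problems}

The proof of Theorem~\ref{th.main} used only~\eqref{eq.sub} and~\eqref{eq.sep}. So a submodular function of four variables lies in $\F^4_2$ if and only if it satisfies~\eqref{eq.sep}. In that case, after renumbering the variables, it is a member of $\F^2$ plus a non-negative combination of the functions in Table~\ref{tb.blocks}. The description of $\F^4_2$ in~\cite{zcj}, from which the earlier proof starts, is thus recovered by hand.

If $h$ is not required to be submodular, one \av\ suffices for every function of four variables, as shown by Dattani and Chau~\cite{dc}. Their argument also sorts the cubic coefficients and compares them with the quartic one, but the resulting quadratic cannot in general be minimized by max-flow.

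For graph-representable functions of $k$ variables, a separate short argument in~\cite{rrlt} bounds the number of \av s by the number of \mbf s of $k$ variables, the Dedekind number. Our construction is specific to $k=4$ and does not improve that bound, which is $7581$ for $k=5$. It would be interesting to know whether matching the higher order terms first, as in~\eqref{eq.g}, gives a much smaller number there.

\end{document}
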